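# EFFICIENT ESTIMATION OF A NORMAL MEAN, RECTIFIABILITY, AND DIFFERENTIABILITY OF METRIC PROJECTIONS IN $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that the mean $x$ of the distribution $\mathcal N(x,I)$ on $\mathbf R^n$ is estimated from $N$ independent observations with mean squared error $R_N(x)$. For an arbitrary estimator and $0<s\le n$, consider the set of those $x$ at which the series $\sum(R_N(x)-s/N)$ converges. We prove that this set is $\mathcal H^s$-null if $s$ is not an integer, and is $s$-rectifiable if $s$ is an integer. Conversely, every $s$-rectifiable set is contained in such a set up to an $\mathcal H^s$-null set. If the estimator is the metric projection of the sample mean onto a closed set $S$, in a strictly convex norm, then the projection is Fréchet differentiable at $\mathcal H^s$-almost every point of $S$ where the series converges. The proof rests on an analogue of Preiss's density theorem for relative entropy.

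*2020 Mathematics Subject Classification.* Primary 28A75, 41A65, 62F12.

*Key words and phrases.* Metric projection, approximating cone, efficient estimator, rectifiable set, tangent measure, relative entropy.

**1. Introduction.** Let $S$ be a closed subset of $\mathbf R^n$, let $d(x,S)$ be the distance from $x$ to $S$ in some norm, and let $P_Sx$ be a nearest point of $S$, chosen measurably. A closed cone $\mathcal C$ is an approximating cone to $S$ at $x\in S$ if the sets $(S-x)/r$ converge to $\mathcal C$ as $r\to0^+$. Shapiro [17] proved that this cone exists exactly when $d(\cdot,S)$ is directionally differentiable at $x$, the derivative being $d(\cdot,\mathcal C)$. The difference quotients of $P_S$ then approach the metric projection onto $\mathcal C$.

Since Chernoff [3], a principal use of approximating cones has been in constrained estimation. Let $X_1,X_2,\dots$ be independent with distribution $\mathcal N(x,I)$, and let $\bar X_N$ be the mean of the first $N$ of them. An *estimator* is a sequence of measurable functions $\hat x_N=\hat x_N(X_1,\dots,X_N)$ with values in $\mathbf R^n$. Its *risk* is

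$$R_N(x)=\mathbf E_x|\hat x_N-x|^2,$$

where $|\cdot|$ is the Euclidean norm. If $S$ is a smooth $k$-dimensional manifold near $x\in S$, then the Euclidean projection $P_S\bar X_N$ has risk $k/N+O(N^{-3/2})$. For convex $S$ the limit of $NR_N(x)$ is determined by the approximating cone [13]. Such results assume regularity of the set and deduce the behavior of the risk. We ask how much of that regularity is necessary.

DEFINITION 1. Let $0<s\le n$. An estimator is *$s$-efficient* at $x$ if the sums

$$\Gamma_N(x)=\sum_{j=1}^N\Big(R_j(x)-\frac sj\Big)$$

tend to a limit in $[-\infty,\infty)$ as $N\to\infty$.

This is so, for instance, whenever $R_N(x)\le s/N+a_N$ with $\sum|a_N|<\infty$. Write $\mathcal H^s$ for Hausdorff measure. A set is *$k$-rectifiable* if $\mathcal H^k$-almost all of it is covered by countably many Lipschitz images of $\mathbf R^k$. Our main result, Theorem 2, gives the following characterization.

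*A set $\Theta\subset\mathbf R^n$ with $\mathcal H^s(\Theta)>0$ admits an estimator which is $s$-efficient at $\mathcal H^s$-almost every point of $\Theta$ if and only if $s$ is an integer and $\Theta$ is $s$-rectifiable.*

No regularity is assumed of the estimator or of $\Theta$, and $\mathcal H^s(\Theta)$ may be infinite. Convergence of $\Gamma_N$ cannot be weakened to boundedness. For the estimator $P_S\bar X_N$ in a strictly convex norm, efficiency produces the approximating cone and the derivative of $P_S$ almost everywhere (Theorem 3).

The closest statistical results take the smooth structure as given. On an open subset of $\mathbf R^k$ the bound $k/N$ can be beaten only on a null set (Le Cam [10]), and estimators attaining it in the local minimax sense are asymptotically linear (Hájek [8]). The corresponding bound for universal codes is due to Rissanen [16], and Clarke and Barron [4] found the constant term for Bayes mixtures. We pass from estimators to codes as Barron and Hengartner do in [2]. For singular priors, Wu and Verdú [18] compared the Bayes risk with the information dimension and showed that the normalized Bayes risk may oscillate.

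The closest geometric result is the theorem of Marstrand [11] and Preiss [15]: if $r^{-s}\mu(B(x,r))$ has a positive finite limit $\mu$-almost everywhere, then $s$ is an integer and $\mu$ is rectifiable. See [5] for an exposition, [14] for a recent approach through Gaussian integrals, and [6] for criteria on Ahlfors regular sets in terms of regularized distances. Our problem leads to a density which is nonlinear in $\mu$, and Theorem 1 is the Marstrand–Preiss theorem for that density. We follow the outline of Preiss's proof. However, our tangent measures are not known beforehand to be uniform, so his moment computations are unavailable. Their place is taken by Bessel's inequality in Lemma 4 and by a functional equation in Lemma 5.

**2. Entropic density of a measure.** Fix $s\in(0,n]$. Throughout, $Z$ is a standard normal vector, balls are closed and Euclidean, and measures converge weakly against compactly supported continuous functions. For a nonzero Radon measure $\nu$ put

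$$G_\nu(y,t)=e^{(n-s)/2}(2\pi t)^{-s/2}\int e^{-|y-z|^2/2t}\,d\nu(z),\qquad J_\nu(x,t)=\mathbf E\log G_\nu(x+\sqrt t\,Z,t).$$

DEFINITION 2. The measure $\nu$ has an *entropic density* at $x$ if $J_\nu(x,t)$ has a finite limit as $t\to0^+$.

The rescaled measures $\nu_{x,r}(A)=r^{-s}\nu(x+rA)$ satisfy

$$J_{\nu_{x,r}}(y,t)=J_\nu(x+ry,r^2t).\tag{2.1}$$

When $s$ is an integer and $V$ is an $s$-dimensional linear subspace, we call $\mathcal H^s|_V$ a *flat* measure. For this measure $J=0$ on $V$. The orthogonal projection onto $V$ is denoted by $\pi_V$. We shall also use

$$m_\nu(y,t)=y+t\nabla\log G_\nu(y,t).$$

This is the mean of the probability measure proportional to $e^{-|y-z|^2/2t}d\nu(z)$, and $tD_ym_\nu$ is its covariance matrix.

Let $\mathcal M_c$ be the set of measures with $\nu(B(0,1))\ge1/c$ and $\nu(B(0,r))\le cr^s$ for $r\ge1$. It is compact and metrizable.

LEMMA 1. *For $\nu\in\mathcal M_c$ and $t$ in a compact subset of $(0,\infty)$, the function $\log G_\nu$ and each of its derivatives in $(y,t)$ grow at most polynomially in $y$, uniformly in $\nu$ and $t$. These functions, as well as $J_\nu$ and its derivatives, are jointly continuous in $\nu$ and their arguments. The function $J_\nu(\cdot,t)$ is real analytic, and*

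$$\mathbf E|m_\nu(x+\sqrt t\,Z,t)-x|^2=st+2t^2\partial_tJ_\nu(x,t).\tag{2.2}$$

PROOF. The integral defining $G_\nu$ is at least $c^{-1}e^{-(|y|+1)^2/2t}$. In the region $|y-z|\ge2(|y|+1)$ we have $|y-z|\ge2|z|/3$ and

$$e^{-|y-z|^2/2t}\le e^{-(|y|+1)^2/t}e^{-|y-z|^2/4t}.$$

Hence the $q$th moment of $|y-z|$ under the probability measure above is at most $C_q(1+|y|)^q$. The derivatives of $u=\log G_\nu$ are polynomials in $1/t$ and the moments of $y-z$, and $|u|\le C(1+|y|^2)$. This gives the bounds. Continuity follows from the uniform smallness of the tails and dominated convergence. A Gaussian convolution of a function of polynomial growth is real analytic.

By the heat equation, $\partial_tu=\frac12(\Delta u+|\nabla u|^2)+(n-s)/2t$. Therefore

$$\partial_tJ_\nu=\mathbf E\big(\Delta u+\tfrac12|\nabla u|^2\big)+(n-s)/2t.$$

Gaussian integration by parts gives $\mathbf E|\sqrt tZ+t\nabla u|^2=nt+2t^2\mathbf E(\Delta u+\frac12|\nabla u|^2)$, which proves (2.2). $\square$

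Formula (2.2) is a pointwise form of the relation between information and mean squared error in [7].

LEMMA 2. (a) *If $J_\nu(x,t)=0$ for all $t>0$, then $c_0^{-1}r^s\le\nu(B(x,r))\le c_0r^s$ for all $r>0$, where $c_0=c_0(n,s)$.*

(b) *Let $\mu$ be a finite measure. The sequence $J_\mu(x,1/N)$ is bounded iff there is $c$ such that $\mu_{x,r}\in\mathcal M_c$ for $0<r\le1$. In that case $J_\mu$, $t\partial_tJ_\mu$ and $t^2\partial_t^2J_\mu$ are bounded on $\{x\}\times(0,1]$.*

PROOF. Restricting the integral in $G_\nu$ to $B(x,r)$ gives the first of the following inequalities, and Jensen's inequality gives the second:

$$\log\frac{\nu(B(x,r))}{r^s}-C\le J_\nu(x,r^2)\le C+\log\Big(r^{-s}\int e^{-|x-z|^2/4r^2}d\nu(z)\Big).\tag{2.3}$$

Under the hypothesis of (a), or for a finite measure with $J_\nu(x,1/N)$ bounded, the first inequality yields $\nu(B(x,r))\le Cr^s$ for all $r$. The part of the last integral over $|x-z|>Lr$ is then an arbitrarily small multiple of $r^s$ for large $L$. So the second inequality yields the lower bounds. The remaining assertions follow from (2.1) and Lemma 1. $\square$

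**3. Entropic density and rectifiability.** Let $\mathcal U$ be the set of measures $\nu$ such that $0\in\operatorname{supp}\nu$ and

$$J_\nu(x,t)=0\quad\text{for all }x\in\operatorname{supp}\nu,\ t>0.$$

By Lemmas 1 and 2, the set $\mathcal U$ is compact, and convergence in $\mathcal U$ implies convergence of the supports. A subset of $\mathcal U$ is *invariant* if together with $\nu$ it contains $\nu_{x,r}$ for all $x\in\operatorname{supp}\nu$ and $r>0$. By (2.1), $\mathcal U$ itself is invariant. The use of analyticity in the next lemma comes from Kirchheim and Preiss [9].

LEMMA 3. (a) *If $\nu\in\mathcal U$ is supported in a subspace $V$ of dimension $s$, then $\nu=\mathcal H^s|_V$.*

(b) *If $\mathcal T\subset\mathcal U$ is nonempty, closed and invariant, then $s$ is an integer and $\mathcal T$ contains a flat measure.*

PROOF. (a) Let $\gamma_t$ be the density of $\mathcal N(0,tI)$ on $V$, and let $Q_t$ denote convolution with $\gamma_t$. On $V$ we have $J_\nu(\cdot,t)=Q_t(\log Q_t\nu)$. This analytic function vanishes on $\operatorname{supp}\nu$, which has positive measure in $V$ by Lemma 2. So it vanishes on $V$. Since $Q_t$ is injective on tempered distributions, $Q_t\nu=1$, and hence $\nu=\mathcal H^s|_V$.

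(b) Choose $\nu\in\mathcal T$ whose support $K$ spans a subspace $W$ of least dimension. Suppose that there is $y\in W\setminus K$. By (2.3), $J_\nu(y,t)\to-\infty$ as $t\to0^+$, so some nonzero analytic function on $W$ vanishes on $K$. Not all of its derivatives can vanish on $K$. Hence there is an analytic function $g$ on $W$ which vanishes on $K$ and has $\nabla g(x)\ne0$ at some $x\in K$. Every limit of $\nu_{x,r}$ as $r\to0^+$ belongs to $\mathcal T$ and is supported in a hyperplane of $W$, contrary to the choice of $\nu$. Thus $K=W$. Lemma 2(a) now gives $s=\dim W$, and part (a) applies. $\square$

In the next two lemmas $s=k$ is an integer. Spheres of radius zero are allowed.

LEMMA 4. *The set of flat measures has a neighborhood $\mathcal O$ in $\mathcal U$ with the following property. If $\nu\in\mathcal U$ and $\nu_{0,r_j}\to\omega\in\mathcal O$ for some $r_j\to\infty$, then $\operatorname{supp}\nu\subset V\times\Sigma$, where $V$ is a $k$-dimensional subspace and $\Sigma$ is a sphere in $V^\perp$.*

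PROOF. For $\omega\in\mathcal U$ write $m=m_\omega(\cdot,1)$ and

$$A=A(\omega)=I+D_x^2J_\omega(0,1)=\mathbf E\,Dm(Z)=\mathbf E\,m(Z)Z^T.$$

This matrix is positive semidefinite, depends continuously on $\omega$, and equals $\pi_V$ when $\omega=\mathcal H^k|_V$. Let $\alpha_1\ge\dots\ge\alpha_n$ be its eigenvalues, with orthonormal eigenvectors $e_i$. By (2.2) we have $\mathbf E|m(Z)|^2=k$, so

$$k-\sum\alpha_i^2=\mathbf E|m(Z)-AZ|^2\ge0.\tag{3.1}$$

By compactness we can choose $\mathcal O$ so that, for $\omega\in\mathcal O$, the vector $e_k$ is always within distance $1/(k+1)$ of $\operatorname{supp}\omega$.

Now let $\nu_j=\nu_{0,r_j}\to\omega\in\mathcal O$ and $K=\operatorname{supp}\nu$. For fixed $x\in K$, Taylor's formula gives

$$0=2r_j^2J_{\nu_j}(x/r_j,1)=2r_j\nabla J_{\nu_j}(0,1)\cdot x-x\cdot(I-A(\nu_j))x+O(1/r_j).$$

The linear terms therefore converge on $K$, and so on its span. We obtain a linear functional $\ell$ on $\mathbf R^n$ such that

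$$x\cdot(I-A)x=\ell(x),\qquad x\in K.\tag{3.2}$$

Since $K/r_j\to\operatorname{supp}\omega$, the quadratic form in (3.2) vanishes on $\operatorname{supp}\omega$.

We now adapt an eigenvalue argument of Preiss. Suppose that $\alpha_k<1$. By (3.1),

$$\alpha_1-1\le\tfrac12(\alpha_1^2-1)\le\tfrac12(k-1)(1-\alpha_k^2)\le(k-1)(1-\alpha_k).$$

At a point $x=\sum x_ie_i$ of $\operatorname{supp}\omega$ with $|x-e_k|\le1/(k+1)$ we get

$$0=\sum(\alpha_i-1)x_i^2\le(1-\alpha_k)\frac{k-1-k^2}{(k+1)^2}<0.$$

Hence $\alpha_k\ge1$. Then (3.1) forces $A=\pi_V$ for a $k$-dimensional subspace $V$, and $m=\pi_V$.

By (3.2), $\ell$ is nonnegative on $K$, and hence on $\operatorname{supp}\omega$. The values of $m$ are means of probability measures on $\operatorname{supp}\omega$, and they fill $V$. So $\ell\ge0$ on $V$, that is, $\ell=0$ on $V$. For the component $\theta$ of $x\in K$ in $V^\perp$, equation (3.2) now reads $|\theta|^2=\ell(\theta)$. This is the equation of a sphere. $\square$

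LEMMA 5. *If $\nu\in\mathcal U$ is supported in $V\times\Sigma$, with $V$ and $\Sigma$ as in Lemma 4, then $\nu$ is flat.*

PROOF. Write points as $(z,\theta)\in V\times V^\perp$. Let $K_1$ and $K_2$ be the projections of $K=\operatorname{supp}\nu$ to $V$ and $V^\perp$. The orthogonal projection of the center of $\Sigma$ onto the affine hull of $K_2$ is still equidistant from the points of $K_2$. We move the origin of $V^\perp$ there. Then $|\theta|=a$ on $K_2$ for some $a\ge0$, and $K_2$ lies in the span of $K_2-K_2$. By Lemma 3(a) it suffices to prove that $a=0$.

With $\gamma_t$ and $Q_t$ as in Lemma 3, put

$$\sigma_t(w)=\int\gamma_t(w-z)\,d\nu(z,\theta),\qquad F_t(w)=\int\gamma_t(w-z)\,\theta\,d\nu(z,\theta),\qquad w\in V.$$

Thus $Q_t\sigma_\tau=\sigma_{t+\tau}$ and $Q_tF_\tau=F_{t+\tau}$. We shall repeatedly use that $Q_tg$ has Lipschitz constant at most $Ct^{-1/2}\sup|g|$.

*Step 1. Expansion for large $t$.* If $x_j\in K$ and $r_j\to\infty$, then every limit of $\nu_{x_j,r_j}$ is a member of $\mathcal U$ supported in $V$. So $\nu_{x_j,r_j}\to\mathcal H^k|_V$. It follows that the Euclidean distance to $K_1$ is bounded on $V$. Indeed, if this distance were $r_j\to\infty$ at points $w_j$, we could take $x_j$ over a point of $K_1$ nearest to $w_j$, and the limit would vanish on an open unit ball of $V$. Taking $r_j=\sqrt{t_j}$, we then also obtain

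$$\varepsilon(t):=\sup_V|\sigma_t-1|\to0\qquad(t\to\infty).$$

Let $\langle\cdot\rangle$ denote the average with respect to $\gamma_t(w-z')\,d\nu(z',\theta')/\sigma_t(w)$. For $(w,v)\in V\times V^\perp$,

$$\log G_\nu((w,v),t)=\frac{n-k}2-\frac{|v|^2+a^2}{2t}+\log\sigma_t(w)+\log\langle e^{v\cdot\theta'/t}\rangle.$$

Since $\theta'$ is bounded, for all $u\in V^\perp$ we have

$$\log\langle e^{u\cdot\theta'}\rangle=u\cdot\langle\theta'\rangle+\tfrac12\big\langle(u\cdot(\theta'-\langle\theta'\rangle))^2\big\rangle+O(|u|^3),$$

where $\langle\theta'\rangle=F_t(w)/\sigma_t(w)$. Put $(w,v)=(z,\theta)+\sqrt tZ$ with $(z,\theta)\in K$, and take expectations. The equation $J_\nu=0$ becomes

$$2t\,Q_t(\log\sigma_t)(z)=Q_t\big(|F_t/\sigma_t-\theta|^2\big)(z)+O(t^{-1/2}),\tag{3.3}$$

uniformly for $(z,\theta)\in K$ and $t\ge1$.

Thus $|Q_t\log\sigma_t|\le C/t$ on $K_1$. For large $t$ this gives $|Q_t\log\sigma_t|\le C/t+Ct^{-1/2}\varepsilon(t)$ on all of $V$. Since $\sigma_{2t}-1=Q_t\log\sigma_t+O(\varepsilon(t)^2)$, we get

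$$\varepsilon(2t)\le C/t+\varepsilon(t)/4$$

for large $t$. Hence $\varepsilon(t)=O(1/t)$, and (3.3) simplifies to

$$2t(\sigma_{2t}(z)-1)=a^2-2\theta\cdot F_{2t}(z)+Q_t(|F_t|^2)(z)+O(t^{-1/2}),\qquad(z,\theta)\in K.\tag{3.4}$$

The three functions of $z$ in (3.4) are bounded and have Lipschitz constants $O(t^{-1/2})$. Comparing two fixed points of $K$, we find that $(\theta-\theta')\cdot F_{2t}(0)\to0$ for all $\theta,\theta'\in K_2$. As $F_t(0)$ lies in the span of $K_2-K_2$,

$$F_t(0)\to0\qquad(t\to\infty).\tag{3.5}$$

*Step 2. The limiting equation.* Consider the images of $\lambda^{-k}d\nu$ and $\lambda^{-k}\theta\,d\nu$ under the map $(z,\theta)\mapsto z/\lambda$. As $\lambda\to\infty$ the first converge to Lebesgue measure $dz$ on $V$. Along some sequence the second converge to $f\,dz$, where $f:V\to V^\perp$ and $|f|\le a$. The mass of $B(0,r)$ is at most $Cr^k$ for $r\ge1$, so Gaussian integrals converge as well. In particular, $F_{\lambda^2t}(\lambda z)\to Q_tf(z)$ boundedly and locally uniformly. By (3.5), $Q_tf(0)=0$ for all $t$.

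Fix $t,\tau>0$ and put $T=\tau+2t$. Replace $t$ by $\lambda^2t$ in (3.4) and integrate against $\gamma_{\lambda^2\tau}(z)\,d\nu(z,\theta)$. As functions of $z/\lambda$, the left sides are uniformly bounded and uniformly Lipschitz. So on the left $d\nu$ may be replaced by $dz$ with error $o(1)$, which gives $2t\lambda^2(\sigma_{\lambda^2T}(0)-1)$. In the limit,

$$a^2-2Q_\tau(f\cdot Q_{2t}f)(0)+Q_{\tau+t}(|Q_tf|^2)(0)=\frac{2t}T\,b(T),$$

where $b(T)$ depends on $T$ only.

Let $c_j(T)$ be the component of degree $j$ in the Hermite expansion of $z\mapsto f(\sqrt Tz)$ in $L^2(\gamma_1)$. For each $j$ it lies in a fixed finite-dimensional space. Put $r=\sqrt{\tau/T}$ and

$$h(r)=(1+r^2)/2,$$

so that $h(r)=(\tau+t)/T$. By Mehler's formula our equations become $c_0(T)=0$ and

$$2\sum_jr^j\big(c_j(r^2T),c_j(T)\big)=a^2+\sum_jh(r)^j\|c_j(T)\|_2^2-(1-r^2)b(T)\tag{3.6}$$

for $T>0$ and $0<r<1$. Letting $r\to0$ gives $b(T)=a^2+\sum2^{-j}\|c_j(T)\|_2^2$.

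*Step 3. A homogeneous solution.* Let $\mathcal F$ be the set of all $f$ with $|f|\le a$ which satisfy $c_0\equiv0$ and (3.6), with $b$ given by the last formula. It is nonempty, weak\* compact in $L^\infty$, and invariant under $f\mapsto f(\lambda\,\cdot)$. Let $\mathcal F_j$ be the closed subset on which $c_0,\dots,c_j$ do not depend on $T$. Then $\mathcal F_0=\mathcal F$. We show by induction that every $\mathcal F_j$ is nonempty.

Take $f\in\mathcal F_{j-1}$ and subtract $2\sum_{i<j}r^i\|c_i\|_2^2$ from both sides of (3.6). The right side is then a holomorphic function of $r$ in the unit disc, bounded uniformly in $T$. The left side is $2r^j(c_j(r^2T),c_j(T))+O(r^{j+1})$. So the holomorphic function vanishes to order at least $j$ at the origin. If $2\beta(T)$ is its $j$th Taylor coefficient, Cauchy's estimates give

$$\big(c_j(\tau),c_j(T)\big)=\beta(T)+O(\sqrt{\tau/T}),\qquad0<\tau<T.$$

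If $v$ is a limit point of $c_j(T)$ as $T\to\infty$, it follows that $(c_j(\tau),v)$ is independent of $\tau$. Any two limit points $u,v$ therefore satisfy $(u,u)=(u,v)=(v,v)$, and so coincide. Thus $c_j(T)$ converges as $T\to\infty$, and every weak\* limit of $f(\lambda\,\cdot)$ as $\lambda\to\infty$ belongs to $\mathcal F_j$.

By compactness there is $f\in\bigcap\mathcal F_j$. It satisfies $f(\lambda\,\cdot)=f$ almost everywhere, for each $\lambda>0$.

*Step 4. The homogeneous solution vanishes.* For this $f$ put $W(r)=\sum\|c_j\|_2^2\,r^j$. Now $b$ is a constant, and (3.6) says that

$$W(r)=\tfrac12a^2-b+b\,h(r)+\tfrac12W(h(r)).$$

Let $h_m$ be the $m$th iterate of $h$. Since $W$ is bounded on $(0,1)$, iteration gives

$$W(r)=a^2-2b+2b\sum_{m\ge1}2^{-m}h_m(r).$$

The polynomials $h_m$ have nonnegative coefficients. If $u>0$ and $h(1+u)=1+u'$, then $1/u'\ge1/u-1/2$. Hence $h_m(1+1/m)\le1+2/m\le3$. So the coefficient of $r^j$ in $h_m$ is at most $3(1+1/m)^{-j}\le3\cdot2^{-j/m}$. For $j\ge1$ we obtain

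$$\|c_j\|_2^2\le6b\sum_{m\ge1}2^{-m-j/m}\le C\,2^{-\sqrt j}.$$

Therefore $(\Delta-z\cdot\nabla)^qf\in L^2(\gamma_1)$ for every $q$, and $f$ is smooth on $V$ by elliptic regularity. A continuous function invariant under dilations is constant, and $c_0=0$, so $f=0$. Then (3.6) gives $a^2=(1-r^2)b$ for all $r\in(0,1)$. Hence $a=0$. $\square$

A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and concentrated on a $k$-rectifiable set. A *tangent measure* of $\mu$ at $x$ is a nonzero limit of positive multiples of $\mu_{x,r_j}$, with $r_j\to0^+$. We need three known facts about a finite measure $\mu$. In the last two, $s=k$.

(A) For $\mu$-almost every $x$, if $\nu$ is a tangent measure at $x$ and $y\in\operatorname{supp}\nu$, then $\nu_{y,1}$ is a tangent measure at $x$ [12, Theorem 14.16].

(B) Suppose that for $\mu$-almost every $x$ the lower and upper limits of $r^{-k}\mu(B(x,r))$ are positive and finite, and all tangent measures are multiples of flat measures. Then $\mu$ is $k$-rectifiable. This is the Marstrand–Mattila criterion [5, Theorem 5.1].

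(C) If $\mu$ is $k$-rectifiable, then for $\mu$-almost every $x$ the measures $\mu_{x,r}$ converge, as $r\to0^+$, to a positive multiple of a flat measure [5, Theorem 4.8].

THEOREM 1. *Let $0<s\le n$. A nonzero finite Borel measure $\mu$ on $\mathbf R^n$ has an entropic density $\mu$-almost everywhere iff $s$ is an integer and $\mu$ is $s$-rectifiable.*

PROOF. A rectifiable measure has an entropic density almost everywhere by (C), (2.1) and Lemma 1.

For the converse, fix a point $x$ where the entropic density exists and (A) holds. Multiplying $\mu$ by a constant, we may assume that $J_\mu(x,t)\to0$. By Lemma 2 the measures $\mu_{x,r}$, $r\le1$, lie in some $\mathcal M_c$. Let $\mathcal T$ be the set of their limits as $r\to0^+$. It is nonempty, compact and stable under $\nu\mapsto\nu_{0,r}$. The tangent measures at $x$ are the positive multiples of its members, and $J_\nu(0,\cdot)=0$ for $\nu\in\mathcal T$.

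Let $\nu\in\mathcal T$ and $y\in\operatorname{supp}\nu$. By (A), $\nu_{y,1}=\kappa\nu'$ with $\kappa>0$ and $\nu'\in\mathcal T$. Then for all $r>0$,

$$\log\kappa=J_\nu(y,r^2)=J_{\nu_{0,r}}(y/r,1).$$

By Lemma 1 the right side tends to zero as $r\to\infty$, so $\kappa=1$. Thus $\mathcal T$ is an invariant subset of $\mathcal U$. By Lemma 3, $s$ is an integer and $\mathcal T$ contains a flat measure.

Let $\delta(\nu)$ be the distance from $\nu$ to the set of flat measures in a metric on $\mathcal M_c$, where we take $c\ge c_0$. Suppose that $\delta$ does not vanish on $\mathcal T$. Choose $0<\eta<\max_{\mathcal T}\delta$ so small that every $\omega\in\mathcal U$ with $\delta(\omega)\le\eta$ lies in $\mathcal O$. Take $\rho_j\to0^+$ such that $\mu_{x,\rho_j}$ tends to a flat measure. By continuity, for large $j$ there is a largest $r_j<\rho_j$ with $\delta(\mu_{x,r_j})=\eta$. Flat measures are fixed by rescaling, so $\rho_j/r_j\to\infty$.

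A limit point $\nu\in\mathcal T$ of $\mu_{x,r_j}$ then satisfies $\delta(\nu)=\eta$ and $\delta(\nu_{0,r})\le\eta$ for all $r\ge1$. By Lemmas 4 and 5 it is flat, a contradiction. Hence all members of $\mathcal T$ are flat, and (B) completes the proof. $\square$

**4. Efficient estimation.** For a probability measure $\mu$, the Bayes estimator is $x_N^*=m_\mu(\bar X_N,1/N)$. Denote its sums from Definition 1 by $\Gamma_N^*$. Put $g(\lambda)=-2J_\mu(x,1/\lambda)$. By (2.2), the risk of $x_N^*$ at $x$ is $s/N+g'(N)$. If the conditions of Lemma 2(b) hold at $x$, then $g''(\lambda)=O(\lambda^{-2})$ and $g'(\lambda)\to0$. Comparing the sum with the integral, we see that in this case

$$\Gamma_N^*(x)+2J_\mu(x,1/N)\quad\text{has a finite limit.}\tag{4.1}$$

We are ready for the principal theorem.

THEOREM 2. *Let $0<s\le n$, and let $D$ be the set of points at which a given estimator $\hat x_N$ is $s$-efficient.*

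(a) *If $s$ is not an integer, then $\mathcal H^s(D)=0$.*

(b) *If $s$ is an integer, then $D$ is $s$-rectifiable. Moreover, for $\mathcal H^s$-almost every $x\in D$ the limit of $\Gamma_N(x)$ is finite, and there are an $s$-dimensional subspace $V_x$ and a set $\Lambda_x$ of positive integers, with $\sum_{N\in\Lambda_x}1/N<\infty$, such that*

$$N\,\mathbf E_x\big|\hat x_N-x-\pi_{V_x}(\bar X_N-x)\big|^2\to0\qquad(N\to\infty,\ N\notin\Lambda_x).\tag{4.2}$$

(c) *Conversely, if $s$ is an integer and $\Theta$ is $s$-rectifiable, then for some estimator the sums $\Gamma_N(x)$ have a finite limit at $\mathcal H^s$-almost every $x\in\Theta$.*

PROOF. The set $D$ is a countable union of the Borel sets

$$D_M=\{x\in D:|x|\le M,\ \Gamma_N(x)\le M\text{ for all }N\}.$$

So for (a) and (b) it is enough to consider one $D_M$. Let $\varphi$ be the standard normal density on $\mathbf R^n$ and put $\hat x_0=0$. For a probability measure $\mu$ on $D_M$, consider the probability densities

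$$p_N^x=\prod_{j=1}^N\varphi(X_j-x),\qquad p_N^\mu=\int p_N^x\,d\mu(x),\qquad q_N=\prod_{j=1}^N\varphi(X_j-\hat x_{j-1}).$$

Direct calculation gives

$$\mathbf E_x\log\frac{p_N^x}{q_N}=\frac12\sum_{j=0}^{N-1}R_j(x),\qquad\mathbf E_x\log\frac{p_N^x}{p_N^\mu}=\frac s2\log\frac N{2\pi e}-J_\mu(x,1/N).$$

For $L_N=p_N^\mu/q_N$ we therefore have

$$\mathbf E_x\log L_N=J_\mu(x,1/N)+\tfrac12\Gamma_{N-1}(x)+\tfrac12|x|^2+\kappa_N,\tag{4.3}$$

where $\kappa_N$ is a convergent sequence depending only on $s$. Write $\mathbf P_\mu=\int\mathbf P_x\,d\mu(x)$, with expectation $\mathbf E_\mu$. Relative entropy is nonnegative, so

$$0\le\mathbf E_\mu\log L_N\le\int\big(J_\mu(x,1/N)+\tfrac12\Gamma_{N-1}(x)\big)\,d\mu(x)+C,\tag{4.4}$$

with $C$ independent of $\mu$ and $N$.

First let $\mu$ be uniform on $m$ points of $D_M$ whose mutual distances are at least $N^{-1/2}$. Then $G_\mu(\cdot,1/N)\le CN^{s/2}/m$, and (4.4) gives $m\le CN^{s/2}$. Hence $\mathcal H^s(D_M)<\infty$.

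A set of finite $\mathcal H^s$-measure has finite upper density at almost all of its points [12, Theorem 6.2]. So, up to a null set, $D_M$ is a countable union of compact sets $F$ such that $\mathcal H^s(F)>0$ and $\mathcal H^s(F\cap B(y,r))\le C_Fr^s$ for all $y$ and $r$. From now on let $\mu$ be the normalized restriction of $\mathcal H^s$ to such an $F$.

Then $G_\mu$ is bounded, so $J_\mu$ is bounded above. By (4.4), $\mathbf E_\mu\log L_N$ is bounded and $\int\Gamma_N\,d\mu$ is bounded below. Fatou's lemma, applied to $M-\Gamma_N$, shows that $\lim\Gamma_N$ is finite $\mu$-almost everywhere.

Next we show that

$$\mathbf E_\mu\sup_N|\log L_N|<\infty\tag{4.5}$$

(compare Barron [1]). Under $\mathbf P_\mu$ the sequence $1/L_N$ is a positive martingale with mean one. Hence $\mathbf P_\mu(\sup_N1/L_N>e^u)\le e^{-u}$, which controls the negative parts. If $j\le N$ is the first index with $L_j>\lambda$, then by Markov's inequality the conditional probability that $1/L_N\ge2/\lambda$ is at most $1/2$. Therefore

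$$\mathbf P_\mu\Big(\max_{j\le N}L_j>\lambda\Big)\le2\,\mathbf P_\mu(2L_N>\lambda).$$

Integrating against $d\lambda/\lambda$ over $(1,\infty)$ gives

$$\mathbf E_\mu\max_{j\le N}\log^+L_j\le2\,\mathbf E_\mu\log^+(2L_N)\le2(\mathbf E_\mu\log L_N+1+\log2).$$

This proves (4.5).

By the martingale convergence theorem and (4.5), for $\mu$-almost every $x$ the sequence $\log L_N$ converges $\mathbf P_x$-almost surely and has a $\mathbf P_x$-integrable majorant. So the left side of (4.3) has a finite limit, and hence so does $J_\mu(x,1/N)$. By Lemma 2(b), $t\partial_tJ_\mu(x,t)$ is bounded on $(0,1]$, so $J_\mu(x,t)$ has the same limit as $t\to0^+$. Theorem 1 now shows that $s$ is an integer and that $F$ is $s$-rectifiable. This proves (a) and all of (b) except (4.2).

Inequality (4.4) holds for the Bayes estimator too, so $\int\Gamma_N^*\,d\mu$ is bounded below. Since $x_j^*$ is the conditional expectation of $x$ given $X_1,\dots,X_j$,

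$$\sum_{j=1}^N\mathbf E_\mu|\hat x_j-x_j^*|^2=\int(\Gamma_N-\Gamma_N^*)\,d\mu\le C.$$

Thus, for $\mu$-almost every $x$, the numbers $a_N=N\mathbf E_x|\hat x_N-x_N^*|^2$ satisfy $\sum a_N/N<\infty$. Choose $\eta_N\to0^+$ with $\sum a_N/(N\eta_N)<\infty$, and let $\Lambda_x=\{N:a_N>\eta_N\}$. Then $\sum_{\Lambda_x}1/N<\infty$, and $a_N\to0$ outside $\Lambda_x$.

By (C), for almost every $x$ the measures $\mu_{x,r}$ converge to a multiple of some $\mathcal H^s|_{V_x}$. With $r=N^{-1/2}$, Lemma 1 gives

$$N\,\mathbf E_x|x_N^*-x-\pi_{V_x}(\bar X_N-x)|^2=\mathbf E|m_{\mu_{x,r}}(Z,1)-\pi_{V_x}Z|^2\to0,$$

and (4.2) follows.

For (c), cover $\mathcal H^s$-almost all of $\Theta$ by countably many compact $s$-rectifiable sets of positive finite measure. Let $\mu$ be a probability measure which is a sum of positive multiples of the restrictions of $\mathcal H^s$ to these sets. By Theorem 1 and (4.1), its Bayes estimator has the required property. $\square$

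The proof of integrality and rectifiability used only that the $q_N$ form a consistent sequence of positive probability densities. It therefore also gives a converse, for the normal model, to the expansion of Clarke and Barron [4]. For any such sequence, the set where $\mathbf E_x\log(p_N^x/q_N)-(s/2)\log N$ converges is $\mathcal H^s$-null if $s$ is not an integer, and is $s$-rectifiable if $s$ is an integer.

EXAMPLE. Let $\mu$ be the natural probability measure on the middle-thirds Cantor set, with $s=\log2/\log3$, or on the four-corner Cantor set in the plane, with $s=1$. At every point of the support, $\mu(B(x,r))$ is comparable to $r^s$ for $r\le1$. By Lemma 2(b) and (4.1), the sums $\Gamma_N^*(x)$ are bounded at every such point. In the first case $s$ is not an integer, and in the second the support is purely unrectifiable. So Theorem 2 would be false if Definition 1 required only boundedness. The theorem also shows that these bounded sums fail to converge almost everywhere.

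**5. Approximating cones and differentiability of metric projections.** We return to a closed set $S$. For a fixed $x\in S$ write

$$S_r=(S-x)/r,\qquad P_ry=(P_S(x+ry)-x)/r.$$

Then $P_ry$ is a point of $S_r$ nearest to $y$. The risk is still measured in the Euclidean norm.

THEOREM 3. *Let $P_S$ be a metric projection onto a closed set $S$ with respect to a strictly convex norm $\|\cdot\|$. Let $D$ be the set of points of $S$ at which the estimator $P_S\bar X_N$ is $s$-efficient, and suppose that $\mathcal H^s(D)>0$. Then $s$ is an integer. At $\mathcal H^s$-almost every $x\in D$, the set $S$ is approximated by an $s$-dimensional subspace $V_x$, and $P_S$ is Fréchet differentiable with derivative $\pi_{V_x}$.*

PROOF. By Theorem 2, $s$ is an integer, and it is enough to consider a point $x$ where (4.2) holds. Write $V=V_x$. Relation (4.2) means that $\mathbf E|P_rZ-\pi_VZ|^2\to0$ along $r=N^{-1/2}$, $N\notin\Lambda_x$. Distance functions are uniformly Lipschitz, so along these values of $r$,

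$$d(y,S_r)=\|y-P_ry\|\to\|y-\pi_Vy\|\tag{5.1}$$

locally uniformly in $y$. Since $\sum_{\Lambda_x}1/N<\infty$, the ratio of consecutive values tends to one. Hence (5.1) holds as $r\to0^+$ without restriction.

Thus $d(\cdot,S)$ is directionally differentiable at $x$. By [17, Theorem 1] the approximating cone $\mathcal C$ exists and $d(y,\mathcal C)=\|y-\pi_Vy\|$. So $\mathcal C=V$, and $\pi_Vy$ is a point of $V$ nearest to $y$. By strict convexity it is the only one.

Let $r_j\to0^+$ and $y_j\to y$. The sequence $P_{r_j}y_j$ is bounded, because $0\in S_{r_j}$. By (5.1), each of its limit points lies in $V$ at distance $d(y,V)$ from $y$, and so equals $\pi_Vy$. Therefore $P_r\to\pi_V$ uniformly on the unit ball, which is Fréchet differentiability. $\square$

For the Euclidean norm we obtain a condition which is both necessary and sufficient.

COROLLARY 1. *Let $P_S$ be a Euclidean metric projection onto a closed set $S$, let $\Theta\subset S$ be a Borel set, and let $k\in\{1,\dots,n\}$. The following are equivalent.*

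(a) *At $\mathcal H^k$-almost every point of $\Theta$, the map $P_S$ is Fréchet differentiable with derivative of rank $k$.*

(b) *Some estimator is $k$-efficient at $\mathcal H^k$-almost every point of $\Theta$, and $\limsup N\,\mathbf E_x|P_S\bar X_N-x|^2\le k$ for $\mathcal H^k$-almost every $x\in\Theta$.*

PROOF. Suppose that $P_S$ has a derivative $L$ of rank $k$ at $x\in S$. By [17, Theorems 1 and 2], the approximating cone is the subspace $V=\ker(I-L)$, and $L=\pi_V$. Dominated convergence gives $N\mathbf E_x|P_S\bar X_N-x|^2\to k$. The points at which $S$ is approximated by a $k$-dimensional subspace form a $k$-rectifiable set, by the classical cone criterion [12, Lemma 15.13]. Hence (a) implies (b), by Theorem 2(c).

Assume (b). Then $\Theta$ is $k$-rectifiable by Theorem 2. Apply (C) to the restrictions of $\mathcal H^k$ to subsets of $\Theta$ of finite measure. For almost every $x\in\Theta$ we get a $k$-dimensional subspace $V$ contained in every limit $K$ of the sets $S_r$ as $r\to0^+$. Euclidean nearest points in $K$ are unique almost everywhere. So the second condition in (b) and dominated convergence give $\mathbf E|P_K(\sqrt tZ)|^2\le kt$ for all $t>0$. Put

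$$v(t)=\mathbf E\big[d(\sqrt tZ,V)^2-d(\sqrt tZ,K)^2\big],$$

so that $0\le v(t)\le(n-k)t$. Since $\nabla d(y,K)^2=2(y-P_Ky)$ almost everywhere, differentiation gives

$$2tv'(t)-v(t)=\mathbf E|P_K(\sqrt tZ)|^2-kt\le0.$$

Thus $v(t)/\sqrt t$ is nonnegative and nonincreasing, and it tends to zero as $t\to0^+$. So $v=0$ and $K=V$. Hence $S_r\to V$, and the last paragraph of the proof of Theorem 3 yields (a). $\square$

## REFERENCES

1. A. R. Barron, *The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem*, Ann. Probab. **13** (1985), 1292–1303.
2. A. Barron and N. Hengartner, *Information theory and superefficiency*, Ann. Statist. **26** (1998), 1800–1825.
3. H. Chernoff, *On the distribution of the likelihood ratio*, Ann. Math. Statist. **25** (1954), 573–578.
4. B. S. Clarke and A. R. Barron, *Information-theoretic asymptotics of Bayes methods*, IEEE Trans. Inform. Theory **36** (1990), 453–471.
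5. C. De Lellis, *Rectifiable sets, densities and tangent measures*, European Mathematical Society, Zürich, 2008.
6. M. Engelstein, C. Jeznach and S. Mayboroda, *Non-local distance functions and geometric regularity*, arXiv:2208.07342.
7. D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory **51** (2005), 1261–1282.
8. J. Hájek, *Local asymptotic minimax and admissibility in estimation*, Proc. Sixth Berkeley Sympos. Math. Statist. Probab., vol. 1, Univ. of California Press, Berkeley, 1972, pp. 175–194.
9. B. Kirchheim and D. Preiss, *Uniformly distributed measures in Euclidean spaces*, Math. Scand. **90** (2002), 152–160.
10. L. Le Cam, *On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates*, Univ. California Publ. Statist. **1** (1953), 277–330.
11. J. M. Marstrand, *The $(\varphi,s)$ regular subsets of $n$-space*, Trans. Amer. Math. Soc. **113** (1964), 369–392.
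12. P. Mattila, *Geometry of sets and measures in Euclidean spaces*, Cambridge Univ. Press, Cambridge, 1995.
13. S. Oymak and B. Hassibi, *Sharp MSE bounds for proximal denoising*, Found. Comput. Math. **16** (2016), 965–1029.
14. A. Pigati, *Gaussian rigidity and width of measures*, arXiv:2610.20385.
15. D. Preiss, *Geometry of measures in $\mathbf R^n$: distribution, rectifiability, and densities*, Ann. of Math. **125** (1987), 537–643.
16. J. Rissanen, *Universal coding, information, prediction, and estimation*, IEEE Trans. Inform. Theory **30** (1984), 629–636.
17. A. Shapiro, *On differentiability of metric projections in $\mathbf R^n$, 1: Boundary case*, Proc. Amer. Math. Soc. **99** (1987), 123–128.
18. Y. Wu and S. Verdú, *MMSE dimension*, IEEE Trans. Inform. Theory **57** (2011), 4857–4879.
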